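# The Price of a Representer Theorem for Positive Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagnell and Farahmand proposed learning a positive function by minimizing a loss plus a squared RKHS norm over kernel sums of squares. We study how much the optimal value grows when the squared functions must lie in the span of the data, as a representer theorem would require. For the squared loss, in the worst case over datasets and regularization parameters, it grows by a factor $\Theta(\sqrt d)$ for the fidelity kernel $|\langle x,y\rangle|^2$ on $\mathbb C^d$. For the kernel $\langle x,y\rangle^k$ on $\mathbb R^d$ with $k\ge2$, the factor lies between $d^{\,k-O(k^{0.585})}$ and $d^{\,k-1}$, up to constants depending on $k$. For the Gaussian kernel in dimension at least six, no finite factor suffices. The first two lower bounds come from a sum-of-squares identity built on an elliptic quadric over a finite field.

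## 1 Introduction

This paper asks how nearly a representer theorem can hold when a sum of squares (SoS) is penalized by its norm as a function. Bagnell and Farahmand [1] model a nonnegative function as $f_Q(x)=\langle\phi(x),Q\phi(x)\rangle$, where $\phi$ is the feature map of a kernel $\kappa$ and $Q$ is positive semidefinite (PSD). They penalize the norm of $f_Q$ in the reproducing kernel Hilbert space (RKHS) of $\kappa^2$, and state that the solution is a combination of the $n$ functions $\kappa^2(X_i,\cdot)$.

Marteau-Ferey, Bach and Rudi [11, Appendix F] pointed out that this representation is incorrect. They proved a representer theorem with the larger model

$$\sum_{i,j=1}^n B_{ij}\,\kappa(X_i,\cdot)\,\kappa(X_j,\cdot),\qquad B\succeq0. \tag{1}$$

Their theorem, however, penalizes the spectrum of $Q$, for instance its Frobenius norm. It does not say whether (1) serves the objective of [1], even approximately.

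The two penalties differ because squares can cancel. Consider

$$(x_1^2+x_2^2)^2=(x_1^2-x_2^2)^2+(2x_1x_2)^2 .$$

For the kernel $\langle x,y\rangle^2$, the two sides correspond to matrices $Q$ of squared Frobenius norms $4$ and $8$, while the function has squared norm $8/3$. For a single square of fixed degree, Bombieri's inequality [2] bounds this ratio independently of the dimension. We show that for sums of squares it can be a power of the dimension, even for the best choice of $Q$. Comparisons between the norm of a polynomial and that of its Gram matrix appear in complexity analyses of SoS, e.g., Gärtner et al. [5], but we know of no earlier lower bound of this kind.

Strong cancellation arises when $|x|^4$ is a sum of few squares of traceless quadratic forms. The Hurwitz–Radon formulas save only a logarithmic factor over $d^2$ squares. The subquadratic formulas of Hrubeš [8] have complex coefficients, so they do not give PSD matrices. We use $O(d^{3/2})$ real squares, given by Pauli matrices indexed by an elliptic quadric. This quadric is a classical object of finite geometry, cf. Calderbank and Kantor [3] and Kelly [9].

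Our matching upper bound for the fidelity kernel adapts the triangle-counting argument of Räty et al. [13] and Zhang [15] from graphs to completely positive maps. In the graph problem, too, the extremal examples come from finite geometry [4].

We first state the results and reduce the representer question to one about cancellation (Section 2). We then bound the approximation ratio of the algorithm of [11] (Section 3), and finally construct the examples (Section 4).

## 2 Approximate Representer Theorems in an RKHS

### 2.1 Losses and the Data Cone

Let $\mathcal H$ and $\mathcal H'$ be the real RKHSs of $\kappa$ and $\kappa^2$, and let $\phi(x)=\kappa(x,\cdot)$. We write $\|\cdot\|$ for either RKHS norm and $\|\cdot\|_p$ for Schatten norms. Thus $\|\cdot\|_2$ is the Frobenius norm, a notation we also use for tensors. Define

$$\mathcal S=\{f_Q: Q\succeq0,\ \|Q\|_2<\infty\}.$$

Since $\phi\otimes\phi$ is a feature map of $\kappa^2$, we have $\mathcal S\subset\mathcal H'$ and $\|f_Q\|\le\|Q\|_2$.

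For a vector $F=(F_1,\dots,F_r)$ of functions in $\mathcal H$, put $Q_F=\sum_iF_i\otimes F_i$ and $\|F\|^2=\sum_i\|F_i\|^2$. Then

$$f_{Q_F}=|F|^2,\qquad \operatorname{tr}Q_F=\|F\|^2,\qquad \|Q_F\|_2^2=\sum_{i,j}\langle F_i,F_j\rangle^2 .$$

Given data $(X_i,Y_i)_{i=1}^n$ and $\lambda>0$, the problem of [1] with the squared loss is to minimize over $\mathcal S$ the objective

$$J(f)=L_n(f)+\lambda\|f\|^2,\qquad L_n(f)=\frac1n\sum_{i=1}^n(f(X_i)-Y_i)^2 .$$

Let $\mathcal H_n=\operatorname{span}\{\phi(X_i)\}$. The *data cone* $\mathcal C_n$ consists of the functions (1), that is, the sums of squares of elements of $\mathcal H_n$. It contains the model used in Section 3 of [1].

The *price* $P$ of the kernel is the least constant such that

$$\inf_{\mathcal C_n}J\le P\,\inf_{\mathcal S}J$$

for all finite datasets and all $\lambda>0$. If there is no such constant, $P=\infty$. An exact representer theorem would give $P=1$.

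### 2.2 Kernels and Their Norms

For the *polynomial kernel* $\langle x,y\rangle^k$ on $\mathbb R^d$, the spaces $\mathcal H$ and $\mathcal H'$ consist of the forms of degrees $k$ and $2k$. A form $\sum c_\alpha x^\alpha$ of degree $m$ has squared norm $\sum c_\alpha^2\,\alpha!/m!$. This is the Bombieri norm, which equals the Frobenius norm of the associated symmetric tensor.

The *fidelity kernel* $|\langle x,y\rangle|^2$ on $\mathbb C^d$ is standard in quantum machine learning [7]. For it we set $k=2$. Here $\mathcal H$ consists of the Hermitian forms $x^*Ax$, with norm $\|A\|_2$. The space $\mathcal H'$ consists of the functions $(x\otimes x)^*V(x\otimes x)$, with $V$ Hermitian and supported on the symmetric subspace, and the norm is $\|V\|_2$. Equivalently, $\sum c_{\alpha\beta}\bar x^\alpha x^\beta\in\mathcal H'$ has squared norm $\sum|c_{\alpha\beta}|^2\alpha!\beta!/4$. Degrees count conjugated variables too.

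Write $\mathbb K$ for $\mathbb R$ or $\mathbb C$. The descriptions above give three facts for both kernels.

- **(N1)** For $f\in\mathcal H'$ and a $\mathbb K$-linear map $L$, we have $\|f\circ L\|\le\|L\|_\infty^{2k}\|f\|$.
- **(N2)** Unused variables do not change norms. Forms of different degrees in a block of variables are orthogonal.
- **(N3)** For disjoint blocks $y,y'$, the function $F(y)\cdot F(y')$ has squared norm $\gamma\|Q_F\|_2^2$. Here $\gamma=\binom{2k}{k}^{-1}$ for the polynomial kernel and $\gamma=1/4$ for the fidelity kernel, so $\gamma\ge4^{-k}$.

Let $P(d)$ be the price in dimension $d$, and define the *cancellation ratio*

$$R(d)=\sup_{Q\succeq0,\ Q\ne0}\frac{\|Q\|_2^2}{\|f_Q\|^2}.$$

Both quantities are at least $1$, and by (N2) both are nondecreasing in $d$.

### 2.3 The Price for Kernel SoS

If $k=\sum_jb_j2^j$ is the binary expansion of $k$, put $\eta(k)=\sum_jb_j(3/2)^j$. Then $\eta(k)\le3k^{0.585}$, and $k-\eta(k)\ge1/2$ for $k\ge2$.

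**Theorem 1 (Price of the Representer Theorem).**

*(a) For the fidelity kernel, $c\sqrt d\le P(d)\le12\sqrt d$ with an absolute constant $c>0$.*

*(b) For the polynomial kernel of degree $k\ge2$, there are constants $c_k,C_k>0$ such that*
$$c_k\,d^{\,k-\eta(k)}\le P(d)\le C_k\,d^{\,k-1}.$$

*(c) For the Gaussian kernel on $\mathbb R^d$, with any bandwidth and $d\ge6$, we have $P=\infty$.*

Parts (a) and (b) follow from the next two theorems and the monotonicity of $P$. Part (c) is proved in Section 4.3.

**Theorem 2 (Cancellation of Squares).**

*(a) For the fidelity kernel, every $Q\succeq0$ satisfies $\|Q\|_3\le4\|f_Q\|$. No dimension-free bound of this form holds for $\|Q\|_p$ with $p<3$. Moreover, $R(d)\le12\sqrt d$ for all $d$, and $R(d)\ge\sqrt d$ for $d\ge4$.*

*(b) For the polynomial kernel of degree $k\ge2$, we have $c_kd^{\,k-\eta(k)}\le R(d)\le C_kd^{\,k-1}$.*

**Theorem 3 (Reduction).** *For the fidelity kernel and the polynomial kernels of degree $k\ge2$,*

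$$P(d)\le R(d)\qquad\text{and}\qquad P\big(2(k+1)d\big)\ge2^{-10k}R(d).$$

The upper bounds of Theorem 2 are proved in Section 3 and the lower bounds in Section 4. For Theorem 3 we need a lemma, which holds for every kernel.

**Lemma 4.** *Suppose that $P<\infty$, and let $f^\circ$ lie in the closure of $\mathcal S$ in $\mathcal H'$. For any inputs $X_1,\dots,X_n$, some $h\in\mathcal C_n$ agrees with $f^\circ$ at these inputs and satisfies $\|h\|^2\le P\|f^\circ\|^2$.*

*Proof.* Take $Y_i=f^\circ(X_i)$. By continuity, $\inf_{\mathcal S}J\le\lambda\|f^\circ\|^2$. Choose $Q_\lambda\succeq0$ on $\mathcal H_n$ with

$$J(f_{Q_\lambda})\le\lambda P\|f^\circ\|^2+\lambda^2 .$$

As $\lambda\to0$, we get $f_{Q_\lambda}(X_i)\to Y_i$ and $\limsup\|f_{Q_\lambda}\|^2\le P\|f^\circ\|^2$. The sum $\sum_if_{Q_\lambda}(X_i)$ is the inner product of $Q_\lambda$ with $\sum_i\phi(X_i)\otimes\phi(X_i)$, which is positive definite on $\mathcal H_n$. Hence $Q_\lambda$ stays bounded, and any limit point gives $h$. □

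*Proof of Theorem 3.* (Upper Bound) Let $\Pi$ be the orthogonal projection onto $\mathcal H_n$. For $Q\succeq0$, the function $f_{\Pi Q\Pi}\in\mathcal C_n$ agrees with $f_Q$ on the data, and

$$\|f_{\Pi Q\Pi}\|^2\le\|\Pi Q\Pi\|_2^2\le\|Q\|_2^2\le R(d)\|f_Q\|^2. \tag{2}$$

Thus $P(d)\le R(d)$.

(Forcing a Large Gram Matrix) Fix a nonzero $Q\succeq0$ in dimension $d$. The function $f_Q$ may also have a much smaller PSD Gram matrix, so we perturb it to exclude this.

Write $Q=Q_F$ with $F_1,\dots,F_r$ nonzero and orthogonal, so that $r\le d^k$. Introduce new variables $u=(u^1,\dots,u^k)\in(\mathbb K^d)^k$. Assign a different tuple $(a_1,\dots,a_k)\in\{1,\dots,d\}^k$ to each $i\le r$. In the real and complex cases respectively, set

$$G_i(u)=u^1_{a_1}\cdots u^k_{a_k}\qquad\text{or}\qquad G_i(u)=\operatorname{Re}\big(\overline{u^1_{a_1}}\,u^2_{a_2}\big).$$

At the corresponding point $u_{(i)}=(e_{a_1},\dots,e_{a_k})$ we have $G_j(u_{(i)})=\delta_{ij}$. For $\tau>0$ define

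$$f_\tau(x,u)=|F(x)+\tau G(u)|^2 .$$

Clearly $\|f_\tau\|\to\|f_Q\|$ as $\tau\to0$. We claim that for every vector $H$ of functions in $\mathcal H$,

$$|H|^2=f_\tau\quad\Longrightarrow\quad\|Q_H\|_2\ge\|Q\|_2. \tag{3}$$

We begin with a Newton polytope argument, cf. Reznick [14]. Multiplying one block of $u$ by $t>0$ and another by $1/t$ leaves $f_\tau$ unchanged. At each point, every component of $H$ therefore becomes a bounded Laurent polynomial in $t$, which must be constant. So each monomial of $H$ has the same degree in all $k$ blocks of $u$, and this degree is $0$ or $1$. Hence $H=F'(x)+G'(u)$. Comparing degrees in $u$ gives

$$F'(x)\cdot G'(u)=\tau F(x)\cdot G(u),\qquad |G'(u)|^2=\tau^2|G(u)|^2 .$$

Setting $u=u_{(i)}$ shows that $F_i=F'\cdot g_i$ for the unit vector $g_i=G'(u_{(i)})/\tau$. The functions $E_i=F_i/\|F_i\|$ are orthonormal, and they are orthogonal to the components of $G'$. By Cauchy–Schwarz,

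$$\|F_i\|^2=\Big(\sum_l g_{il}\langle H_l,E_i\rangle\Big)^2\le\langle E_i,Q_HE_i\rangle .$$

Squaring and summing over $i$ proves (3).

(The Dataset) Let $d'=(k+1)d$. Choose a finite set $W\subset\mathbb K^{d'}$ on which no nonzero element of $\mathcal H'$ vanishes identically. In $\mathbb K^{d'}\times\mathbb K^{d'}$, use the inputs

$$(w,w)\quad\text{and}\quad(0,w),\qquad w\in W, \tag{4}$$

and the target $f^\circ(z,z')=f_\tau(z)$. We may assume that $P(2d')<\infty$. Lemma 4 then gives an interpolant $h\in\mathcal C_n$ with $\|h\|^2\le P(2d')\|f_\tau\|^2$.

The kernel sections at the inputs (4) are $\kappa(w,z+z')$ and $\kappa(w,z')$. Consequently

$$h(z,z')=|p(z+z')+p'(z')|^2$$

for vectors $p,p'$ of functions in $\mathcal H$. The conditions $h(0,w)=0$ force $p'=-p$. The conditions $h(w,w)=f_\tau(w)$ then force $(2^k-1)^2|p|^2=f_\tau$. By (3), $\|Q_p\|_2^2\ge16^{-k}\|Q\|_2^2$.

(Undoing the Cancellation) Put

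$$\tilde h(y,y')=h(y-y',y')=|p(y)|^2-2\,p(y)\cdot p(y')+|p(y')|^2 .$$

This substitution has operator norm at most $2$. By (N1)–(N3),

$$\|h\|^2\ge16^{-k}\|\tilde h\|^2\ge16^{-k}4^{-k}\|Q_p\|_2^2\ge2^{-10k}\|Q\|_2^2 .$$

Now let $\tau\to0$ and take the supremum over $Q$. □

## 3 Algorithm

The Frobenius-penalized estimator of [11] solves the convex problem

$$\hat Q\leftarrow\operatorname*{argmin}_{Q\succeq0\text{ on }\mathcal H_n}\ L_n(f_Q)+\lambda\|Q\|_2^2 .$$

By (2), it satisfies $J(f_{\hat Q})\le R(d)\inf_{\mathcal S}J$, and this remains true for any nonnegative convex loss. We now bound $R(d)$. For the fidelity kernel and the squared loss, Theorem 1 shows that no method with output in $\mathcal C_n$ improves the resulting guarantee by more than a constant factor.

*Proof of the upper bounds in Theorem 2.* (Fidelity Kernel) Let $f=f_Q=\sum_i(x^*A_ix)^2$. On the $d^2$-dimensional space of Hermitian matrices, consider the self-adjoint operators

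$$Q(X)=\sum_i\operatorname{tr}(A_iX)A_i,\qquad \Phi(X)=\sum_iA_iXA_i,\qquad T=Q+\Phi .$$

Traces may be computed on all complex matrices, where $X\mapsto AXB$ has trace $\operatorname{tr}A\operatorname{tr}B$. Hence

$$\operatorname{tr}\Phi^m=\sum_{i_1,\dots,i_m}|\operatorname{tr}(A_{i_1}\cdots A_{i_m})|^2\ge0. \tag{5}$$

In particular $\|\Phi\|_2=\|Q\|_2$. Also $\operatorname{tr}(Q\Phi)=\sum_{i,j}\operatorname{tr}(A_iA_jA_iA_j)$.

The operator representing $f$ is $V=\frac12(I+\mathrm{swap})\sum_iA_i\otimes A_i$. Therefore

$$\|f\|^2=\frac12\sum_{i,j}\Big[\big(\operatorname{tr}A_iA_j\big)^2+\operatorname{tr}(A_iA_jA_iA_j)\Big]=\frac14\|T\|_2^2 .$$

By (5) with $m=1$,

$$\operatorname{tr}Q\le\operatorname{tr}T\le d\|T\|_2=2d\|f\| .$$

Split $\Phi=\Phi_+-\Phi_-$ into its positive and negative parts. By (5) with $m=3$, we have $\|\Phi_-\|_3\le\|\Phi_+\|_3$. Since $\Phi\preceq T$, monotonicity of eigenvalues gives $\|\Phi_+\|_3\le\|T\|_3$. Finally $0\preceq Q\preceq T+\Phi_-$, so

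$$\|Q\|_3\le2\|T\|_3\le2\|T\|_2=4\|f\| .$$

By Cauchy–Schwarz,

$$\|Q\|_2^2\le(\operatorname{tr}Q\cdot\operatorname{tr}Q^3)^{1/2}\le\sqrt{128\,d}\,\|f\|^2\le12\sqrt d\,\|f\|^2 .$$

(Polynomial Kernel) Here $C$ denotes constants depending only on $k$. We use two facts about Gaussian vectors. If $p$ is a form of degree $m$ and $g_0$ is standard Gaussian, the top-degree part of the Hermite expansion gives

$$\mathbb E\,p(g_0)^2\ge m!\,\|p\|^2. \tag{6}$$

If $\xi\sim N(0,\Sigma)$, its odd moments vanish, and Wick's formula gives

$$\|\mathbb E\,\xi^{\otimes2m}\|_2\le(2m-1)!!\,\|\Sigma\|_2^m. \tag{7}$$

For $f=f_Q$, these yield $\operatorname{tr}Q\le\mathbb Ef(g_0)\le Cd^{k/2}\|f\|$. Since $\|Q\|_2^2\le\|Q\|_\infty\operatorname{tr}Q$, it remains to prove

$$\|Q\|_\infty\le Cd^{k/2-1}\|f\|. \tag{8}$$

Scale a top eigenvector $p$ of $Q$ so that $\|p\|^2=\|Q\|_\infty$. Then $p^2\le f$ pointwise. Let $g=d^{-1/4}g_0$, whose covariance has Frobenius norm $1$. Contract the symmetric tensor of $p$ with $k-2$ copies of $g$ to obtain a symmetric matrix $A$. Applying (6) to each entry gives

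$$\mathbb E\|A\|_2^2\ge d^{-(k-2)/2}\|p\|^2 .$$

Let $\Sigma$ be whichever of $A_+,A_-$ has the larger Frobenius norm, scaled so that $\|\Sigma\|_2=1$. If $A=0$, take $\Sigma=0$. Conditionally on $g$, draw $\xi\sim N(0,\Sigma)$. Then

$$\mathbb E\big[(\xi^\top A\xi)^2\mid g\big]\ge(\operatorname{tr}A\Sigma)^2\ge\tfrac12\|A\|_2^2 .$$

The coefficient of $t^2$ in $p(g+t\xi)$ is $\binom k2\xi^\top A\xi$. Interpolation at $t=0,\dots,k$ therefore gives

$$d^{-(k-2)/2}\|p\|^2\le C\sum_{t=0}^k\mathbb E\,p(g+t\xi)^2\le C\sum_{t=0}^k\mathbb Ef(g+t\xi). \tag{9}$$

Let $T_m$ be the symmetric tensor of $f$, arranged as a $d^{2k-m}\times d^m$ matrix. Each $f(g+t\xi)$ is a combination, with coefficients at most $C$, of the terms $\langle T_mg^{\otimes m},\xi^{\otimes(2k-m)}\rangle$. Applying (7) first to $\xi$ and then to $g$, the expectation of such a term is at most

$$C\,\mathbb E|T_mg^{\otimes m}|\le C\big\langle T_m^\top T_m,\mathbb E\,g^{\otimes2m}\big\rangle^{1/2}\le C\|T_m\|_2=C\|f\|$$

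in absolute value. Together with (9), this proves (8). □

## 4 Examples

### 4.1 The Fidelity Kernel

**Lemma 5.** *Let $q=2^s$ with $s\ge1$, and let $r=(q-1)(q^2+1)$. There are $r$ traceless Hermitian unitary matrices $\sigma_v$ of order $q^2$, pairwise orthogonal in the Frobenius inner product, such that*

$$\sum_v(x^*\sigma_vx)^2=(q-1)|x|^4\qquad\text{for all }x\in\mathbb C^{q^2}. \tag{10}$$

For $q=2$ this is the Hopf map $S^7\to S^4$.

*Proof.* (The Quadric) On the four-dimensional $\mathbb F_q$-space $E=\mathbb F_q\times\mathbb F_q\times\mathbb F_{q^2}$, consider the quadratic form

$$\Omega(a,b,c)=ab+c^{q+1}.$$

Its polar form $\beta(v,w)=\Omega(v+w)+\Omega(v)+\Omega(w)$ is alternating and nondegenerate. Let $\psi(t)=(-1)^{\operatorname{Tr}t}$, where $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the field trace.

The map $c\mapsto c^{q+1}$ takes each nonzero value of $\mathbb F_q$ exactly $q+1$ times. So for $t\neq0$,

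$$\sum_{w\in E}\psi(t\Omega(w))=q\,\big(1-(q+1)\big)=-q^2 .$$

Averaging over all $t\in\mathbb F_q$ shows that $\Omega$ has $q^3-q(q-1)=r+1$ zeros. Moreover, the identity $t\Omega(w)+\beta(v,w)=t\Omega(w+v/t)+\Omega(v)/t$ gives

$$\sum_w\psi\big(t\Omega(w)+\beta(v,w)\big)=-q^2\,\psi(\Omega(v)/t),\qquad t\ne0. \tag{11}$$

(The Matrices) The form $\operatorname{Tr}\circ\beta$ is symplectic on $E\cong\mathbb F_2^{4s}$. A symplectic basis identifies $E$ with the labels of the Hermitian Pauli matrices on $2s$ qubits. These satisfy

$$\sigma_0=\sigma_v^2=I,\qquad\operatorname{tr}(\sigma_v\sigma_w)=q^2\delta_{vw},\qquad\sigma_w\sigma_v\sigma_w=\psi(\beta(v,w))\,\sigma_v .$$

Fix $x$ and put $\mu(v)=(x^*\sigma_vx)^2$. Expanding $xx^*=q^{-2}\sum_v(x^*\sigma_vx)\sigma_v$ yields the standard self-duality relation (cf. Gross et al. [6])

$$\mu(w)=\operatorname{tr}(xx^*\sigma_wxx^*\sigma_w)=q^{-2}\sum_v\psi(\beta(v,w))\,\mu(v). \tag{12}$$

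(The Identity) Let $Z(t)=\sum_w\psi(t\Omega(w))\mu(w)$. Taking $w=0$ in (12) gives $Z(0)=q^2|x|^4$. For $t\ne0$, equations (11) and (12) give $Z(t)=-Z(1/t)$. Hence $\sum_{t\neq0}Z(t)=0$, and

$$\sum_{\Omega(v)=0}\mu(v)=\frac1q\sum_{t\in\mathbb F_q}Z(t)=q|x|^4 .$$

Subtracting $\mu(0)=|x|^4$ proves (10), with $v$ ranging over the nonzero zeros of $\Omega$. □

*Proof of the lower bounds in Theorem 2(a).* Let $d=q^2$, and let $Q$ be the Gram operator of the left side of (10). It has $r$ nonzero eigenvalues, all equal to $d$. The function $|x|^4$ is represented by the identity on the symmetric subspace, so $\|f_Q\|^2=(q-1)^2d(d+1)/2$. Therefore

$$R(d)\ge\frac{2rd^2}{(q-1)^2d(d+1)}=\frac{2d}{q-1}>2\sqrt d .$$

Monotonicity gives $R(d)\ge\sqrt d$ for every $d\ge4$. In the same example $\|Q\|_p/\|f_Q\|\ge r^{1/p}/q$, which is unbounded when $p<3$. □

### 4.2 Polynomial Kernels

Identity (10) defines a quadratic map between spheres whose target dimension is about the $3/2$ power of its source dimension. We compose such maps, inserting rotations to keep the components large. We use Bombieri's inequality [2]: forms $p,p'$ of degrees $m,m'$ satisfy

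$$\|pp'\|^2\ge\binom{m+m'}{m}^{-1}\|p\|^2\|p'\|^2 .$$

We also use $\big\||x|^{2m}\big\|^2\le d^m$, which holds because the tensor of $|x|^{2m}$ is the symmetrization of $I^{\otimes m}$.

**Lemma 6.** *For each $m\ge1$ and all sufficiently large $d$, there is a vector $G$ of at most $C_md^{\eta(m)}$ real forms of degree $m$ on $\mathbb R^d$ such that $|G(x)|=|x|^m$ and $\|G\|^2\ge c_md^m$. Here $c_m,C_m>0$ depend only on $m$.*

*Proof.* For $m=1$ take $G(x)=x$. Since $\eta(2m)=\frac32\eta(m)$ and $\eta(2m+1)=\eta(2m)+1$, the following two steps suffice.

(Adding One) Replace $G$ by the vector of all products $x_aG_b$. Its length is $|x|^{m+1}$, and it has $d$ times as many components. By Bombieri's inequality, its squared norm is at least $d\|G\|^2/(m+1)$.

(Doubling) Suppose that $G$ has $r\ge2$ components. Choose $q=2^s$ with $r\le N\le4r$, where $N=2q^2$, and pad $G$ with zeros to length $N$. Identify $\mathbb C^{q^2}$ with $\mathbb R^N$. Let $A_v$ be the real symmetric matrices of the forms $x^*\sigma_vx/\sqrt{q-1}$ from Lemma 5. They are traceless, and

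$$\sum_v(y^\top A_vy)^2=|y|^4,\qquad\sum_v\|A_v\|_2^2=(q^2+1)N=\frac{N(N+2)}2 .$$

For an orthogonal matrix $U$, put $G'_v=(UG)^\top A_v(UG)$. Then $|G'(x)|=|x|^{2m}$, and $G'$ has at most $q^3\le(2r)^{3/2}$ components.

Take $U$ to be Haar distributed. Conjugation acts irreducibly on the space $\mathrm{Sym}_0$ of traceless symmetric matrices, which has dimension $(N-1)(N+2)/2$. Thus each $U^\top A_vU$ is isotropic in $\mathrm{Sym}_0$. The linear map $\Lambda(A)=G^\top AG$ vanishes on antisymmetric matrices and sends $I$ to $|x|^{2m}$. Hence

$$\mathbb E\|G'\|^2=\frac N{N-1}\big\|\Lambda|_{\mathrm{Sym}_0}\big\|_2^2\ \ge\ \sum_{a,b}\|G_aG_b\|^2-\frac1N\big\||x|^{2m}\big\|^2\ \ge\ \binom{2m}m^{-1}\|G\|^4-d^m .$$

For large $d$ this is at least a positive constant times $d^{2m}$. Some $U$ does at least as well as the average. □

*Proof of the lower bound in Theorem 2(b).* Take $G$ from Lemma 6 with $m=k$. Then $\|f_{Q_G}\|^2\le d^k$, whereas

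$$\|Q_G\|_2^2\ge\frac{(\operatorname{tr}Q_G)^2}{\operatorname{rank}Q_G}\ge\frac{c_k^2}{C_k}\,d^{\,2k-\eta(k)} .$$

This proves the bound for large $d$. Since $R(d)\ge1$, reducing the constant covers the remaining dimensions. □

### 4.3 The Gaussian Kernel

We use the Motzkin form

$$M(z)=z_1^4z_2^2+z_1^2z_2^4+z_3^6-3z_1^2z_2^2z_3^2,$$

which is nonnegative but is not a sum of squares of polynomials [12]. We also use a theorem of Lasserre [10]: for every nonnegative polynomial $f$ and every $\varepsilon>0$, there is an $r$ such that $f+\varepsilon\Theta_r$ is a sum of squares of polynomials, where $\Theta_r(z)=\sum_{j=0}^r\sum_iz_i^{2j}/j!$.

*Proof of Theorem 1(c).* Rescale so that $\kappa(x,y)=e^{-|x-y|^2/2}$, and suppose that $P<\infty$. Multiplication by $e^{|x|^2}$ carries $\mathcal H'$, $\mathcal S$ and $\mathcal C_n$ isometrically to their counterparts for the kernel $e^{\langle x,y\rangle}$. The conclusion of Lemma 4 therefore holds for that kernel, which we use from now on. Its space $\mathcal H$ contains all polynomials. Its space $\mathcal H'$ consists of everywhere convergent power series, with squared norm $\sum c_\alpha^2\,\alpha!/2^{|\alpha|}$.

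(The Target) By Lasserre's theorem and homogeneity, $M(z)+64\varepsilon\Theta_r(z/2)\in\mathcal S$ for a suitable $r=r(\varepsilon)$. The term $(z_i/2)^{2j}/j!$ has squared norm $\binom{2j}j64^{-j}\le16^{-j}$. So the functions $\Theta_r(z/2)$ are bounded in $\mathcal H'$, and $M$ lies in the closure of $\mathcal S$.

(A Limit of Interpolants) Let $W_m$ be finite sets increasing to $\mathbb Q^3$. Use the inputs (4) with $W=W_m$ and the target $f^\circ(z,z')=M(z)$. If $d>6$, pad the inputs with zeros; functions in $\mathcal C_n$ then depend only on $(z,z')$. Lemma 4 gives interpolants

$$h_m(z,z')=|p_m(z+z')+p'_m(z')|^2$$

that are bounded in $\mathcal H'$. The zero labels force $p_m'=-p_m$ on $W_m$.

Pass to a subsequence converging weakly, and hence pointwise, to some $h\in\mathcal H'$. Put $\tilde h(y,y')=h(y-y',y')$. At rational points, $\tilde h(y,y')=\lim_m|p_m(y)-p_m(y')|^2$. Define the analytic function

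$$K(w,w')=\tfrac12\big[\tilde h(2w,w')+\tilde h(w,2w')-\tilde h(2w,2w')-\tilde h(w,w')\big].$$

At rational points, polarization gives

$$K(w,w')=\lim_m\big(p_m(2w)-p_m(w)\big)\cdot\big(p_m(2w')-p_m(w')\big),$$

and in particular $K(w,w)=\lim_mh_m(w,w)=M(w)$. By continuity, $K$ is a PSD kernel on $\mathbb R^3$ with diagonal $M$.

(Contradiction) Cauchy–Schwarz gives $|K(tw,tw')|\le t^6\sqrt{M(w)M(w')}$. So the Taylor series of $K$ has no terms of degree below six, and its part of degree six is

$$K_6(w,w')=\lim_{t\to0}t^{-6}K(tw,tw').$$

Thus $K_6$ is a polynomial PSD kernel with diagonal $M$. Its coefficient matrix is PSD, because the evaluations of the vector of monomials span the whole coefficient space. This makes $M$ a sum of squares of polynomials, which is false. □

## 5 Future Work

For the polynomial kernel we have determined the exponent of the price only to leading order in $k$. For $k=2$ it lies between $1/2$ and $1$. The argument for the fidelity kernel does not transfer directly, because (5) is no longer the formula for the trace once $\Phi$ is restricted to real symmetric matrices.

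We do not know the price of the Gaussian kernel in dimensions one to five. Finally, our lower bounds concern the regularized objective on worst-case data. It would be useful to know when the gap between the two penalties also produces a gap in prediction risk.
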